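# Hardness of Inter-Neuron Factoring via Pseudorandom Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons in one layer of a binarized neural network can share a counting circuit wherever their weights coincide. Cheng, Nührenberg, Huang and Ruess showed that choosing the best $k$ shared circuits admits no PTAS, unless SAT has randomized subexponential-time algorithms. Under the same assumption we prove that, for every fixed $\varepsilon>0$, the optimum in a fully connected $N\times N$ layer cannot be approximated in polynomial time within $N/(k\,2^{(\log N)^\varepsilon})$. A trivial algorithm achieves $4N/k$ for $k\le N$. The same conditional lower bound, with $k=1$, holds for maximum edge biclique.

## 1 Introduction

A neuron of a binarized neural network (BNN) counts the inputs that agree with its weights and compares the count with a threshold. Neurons with equal weights on a set of inputs can therefore share a partial count. Cheng, Nührenberg, Huang and Ruess [1] call such a block a *factoring*, and use factorings to shrink the SAT instances that arise in verification.

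They prove that the best factoring is NP-hard to find, and that a PTAS would give randomized subexponential-time algorithms for SAT. Both results come from maximum edge biclique (MEB). For MEB, that assumption is known to exclude some ratio $N^\delta$ [3]. The ratios $N^{1-\delta}$ have been excluded under strengthenings of the Unique Games Conjecture [7,8].

We keep the assumption of [1] and exclude the ratio
$$N/2^{(\log N)^\varepsilon}\qquad\text{for every fixed }\varepsilon>0,$$
both for MEB and for a single factoring. Our layers are fully connected, whereas the reduction in [1] relies on missing connections. For $k$ factorings the bound is divided by $k$, and a trivial algorithm matches it up to a factor $4\cdot2^{(\log N)^\varepsilon}$.

The main ingredient is a hypergraph gap with soundness $2^{-\Delta}$ and vertex descriptions of nearly linear length in $\Delta$. Its completeness does not deteriorate as $\Delta$ grows within the range we need.

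Section 2 fixes the notation and Section 3 states the three steps of the reduction. Section 4 discusses earlier work and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

Logarithms are binary. A *fully connected $N\times N$ layer* is a matrix $(w_{ij})\in\{\pm1\}^{N\times N}$, with a row for each neuron and a column for each input. The following notions are from [1].

**Definition 1 (factoring).** A factoring is a pair $(I,J)$ of a row set and a column set, with $|I|>1$, such that each column in $J$ is constant on $I$. Its *saving* is $(|I|-1)|J|$.

**Definition 2 ($k$-factoring).** The $k$-factoring problem asks for $k$ factorings with pairwise disjoint rectangles $I\times J$ and maximum total saving. Since $J$ may be empty, one can use fewer than $k$.

MEB asks for a complete bipartite subgraph with the most edges in a bipartite graph with $N$ vertices on each side.

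All reductions start from a 3CNF formula with $n$ variables, where $n$ is large. Put
$$B=2^{\lceil(\log n)^{0.95}\rceil}.$$

**Hypothesis H.** 3SAT has no bounded-error randomized algorithm with running time $2^{O(B)}$.

Since $B=n^{o(1)}$, Hypothesis H follows from the assumption of [1] that SAT has no randomized $2^{n^\delta}$-time algorithm for some $\delta>0$.

## 3 Hardness of Factoring via Hypergraphs

### 3.1 From 3SAT to hypergraphs

**Theorem 1.** Fix $0<\varepsilon<1$ and let $L=\lceil B^\varepsilon\rceil$. Given a formula, a randomized quasi-polynomial-time algorithm describes, for each integer $1\le\Delta\le B$, a set $\Omega_\Delta$ of size at most $2^{\Delta L}$ and a random *hyperedge* $E\subseteq\Omega_\Delta$. Hyperedges and uniform elements of $\Omega_\Delta$ can be sampled in expected quasi-polynomial time. With probability $1-o(1)$ the following hold for all $\Delta$.

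1. If the formula is satisfiable, some $S\subseteq\Omega_\Delta$ of density at most $1/B$ has $\Pr[E\subseteq S]\ge2^{-L}$.
2. If it is unsatisfiable, every $S\subseteq\Omega_\Delta$ of density at most $1/2$ has $\Pr[E\subseteq S]\le2^{-\Delta}$.

We first turn the formula into a linear test for low-degree forms. An element of $\Omega_\Delta$ is a linear functional on the forms on a low-dimensional subspace. To obtain a hyperedge, we pass polynomial curves through the points of $b$ random tests and reduce the curves modulo many irreducible polynomials of degree $b$.

If a form passes all $b$ tests, the values of the resulting functionals are low-degree functions of the curves and moduli. A few linear conditions then make all of them vanish. Each failed test introduces a pole, which destroys this dependence. In this way $b$ tests are absorbed into descriptions of only $b\cdot B^{o(1)}$ bits.

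### 3.2 From hypergraphs to bicliques

A single value of $\Delta$ does not control bicliques whose smaller side has fewer than $|\Omega_\Delta|$ vertices. We therefore use the scales $\Delta=1,2,4,\dots,B$ together.

**Theorem 2.** Fix $0<\varepsilon<1$. A randomized reduction running in time $2^{O(B)}$ produces a bipartite graph with $N=2^B$ vertices on each side such that, with probability $1-o(1)$:

1. if the formula is satisfiable, some biclique has at least $N/2^{(\log N)^\varepsilon}$ vertices on each side;
2. if it is unsatisfiable, every biclique has at most $N\,2^{(\log N)^\varepsilon}$ edges.

Under Hypothesis H, no randomized polynomial-time algorithm approximates MEB within $N/2^{(\log N)^\varepsilon}$.

### 3.3 Factoring optimization

Giving weight $+1$ to edges and random weights to non-edges yields the main result.

**Theorem 3 (Inapproximability of factoring).** Fix $0<\varepsilon<1$ and a polynomial-time computable $k=k(N)$ with $1\le k\le N$. Under Hypoth esis H, no randomized polynomial-time algorithm approximates $k$-factoring in fully connected $N\times N$ layers within
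$$\frac{N}{k\,2^{(\log N)^\varepsilon}}.$$
For $N\ge4$, the ratio $4N/k$ is achievable in polynomial time.

## 4 Related Work

Peeters [2] proved MEB NP-hard. Feige [5] obtained polynomial inapproximability from an average-case assumption, and Feige and Kogan [6] obtained a smaller factor from a worst-case assumption. Ambühl, Mastrolilli and Svensson [3] derived a polynomial factor from Khot's quasi-random PCP [4]. Hardness within $N^{1-\delta}$ follows from a strong form of the Unique Games Conjecture [7], as observed in [8], or from the Small Set Expansion Hypothesis [8]. Both results also assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Khot's construction, recently adapted by Hair and Sahai [9], is the closest predecessor of Theorem 1. We take from it the plan of starting with the minimum distance of a code and encoding codewords as polynomials. Our grid of queries follows the hypergraph test of Samorodnitsky and Trevisan [12]. The analysis uses Peluse's degree lowering [13], the dual–difference interchange of Peluse and Prendiville [14], and the bound of Green and Tao on products of dual functions [15]. Lemma 2 is a sum-check [21], and the sampling in Theorem 2 builds on randomized graph products [22].

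Lemma 1 is an auxiliary gap for minimum distance, and we claim no novelty for that gap. See [20] for recent work on the problem, which we do not use. Our proof draws on superposed assignments [16], plane tests [17], tensor codes [18] and moment functionals [19].

Beyond standard facts, the proofs rely on two published theorems, from [10] and [11]. Each is stated where it is used.

## 5 Conclusions

Under Hypothesis H, the best polynomial-time ratio for $k$-factoring in fully connected layers is $N/k$, up to a factor $2^{(\log N)^\varepsilon}$ for every fixed $\varepsilon>0$. The reduction takes superpolynomial time, so it does not establish NP-hardness of this ratio. The result concerns worst-case weights and does not limit heuristics on trained networks. The exact order of the remaining factor is open.

## Appendix: Proofs of the Theorems

Sections A.1–A.6 prove Theorem 1, and Section A.7 proves Theorems 2 and 3. Symbols introduced inside a proof are local to it.

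### A.1 A code with a large weight gap

Put $d=\lceil(\log n)^{0.8}\rceil$ and $n'=2^{d^2}$.

**Lemma 1.** In randomized time $\mathrm{poly}(n')$ one can construct a binary linear code of length $n'$ with the following property, with probability $1-o(1)$. If the formula is satisfiable, some nonzero word has relative weight at most $1/n$. Otherwise every nonzero word has relative weight at least $1/4$.

*Proof.* Put
$$j=\lceil\sqrt{\log n}\rceil,\quad u=2^j,\quad U=\mathbb F_2^u,\quad T=2^{9j^2},\quad \ell=12\log T,\quad \eta=\frac1{1000u}.$$
Pad assignments to tensors in $U^{\otimes j}$. For a map $\pi$ and a set $S$, let $\pi_*S$ be the set of points with an odd number of preimages in $S$. This *pushforward* respects composition and symmetric difference.

**Step 1: hashing.** We use [10, Theorem 3.3] in the following form. Let $Y$ be a finite field, let $E$ be irreducible of degree $u$ over $Y$, and put $\pi_y(f)=((f^{2^i}\bmod E)(y))_{0\le i<r}$. Every set $S$ of at most $2^r$ polynomials of degree less than $u$ satisfies
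$$\mathbb E_{y\in Y}|\pi_y(S)|\ge(1-ur/|Y|)|S|.$$

Take $|Y|=u^3$ and $r=2\log T$, and identify $U$ with the polynomials having binary coefficients. A *seed* $\sigma=(y,i_1,i_2,i_3)$ defines the $\mathbb F_2$-linear map
$$\pi_\sigma:U\to V,\qquad f\mapsto(\pi_y(f),f_{i_1},f_{i_2},f_{i_3}).$$
There are $u^6$ seeds, and $\dim V=O(j^3)$. We claim that for all $i_1,i_2,i_3$, every space $W$, and every $S\subseteq U\otimes W$ with $|S|\le T^2$,
$$\mathbb E_y|(\pi_\sigma\otimes\mathrm{id})_*S|\ge(1-\eta)|S|.\tag{1}$$

By a union bound, some linear map $W\to\mathbb F_2^{2r}$ induces an injection on $S$. To bound the size of the image from below, we may thus assume $S\subseteq U^{2r}$.

For each prefix, order the possible next entries by decreasing number of extensions in $S$. An entry *loses* if $\pi_y$ identifies it with an earlier one. In every initial segment of the order, the expected fraction of losers is at most $r/u^2$. Summation by parts gives the same bound when entries are weighted by their numbers of extensions.

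So in expectation at most a $2r^2/u^2$ fraction of $S$ has a losing entry, and the other elements have distinct images. Any map satisfies $|\pi_*S|\ge2|\pi(S)|-|S|$. Since $4r^2/u^2\le\eta$, this proves (1).

**Step 2: gluing.** A *face* $\phi$ assigns to each of the $j$ axes either a seed or a star. Its dimension is its number of stars. Its space $W_\phi$ is the tensor product with $U$ at the stars and $V$ elsewhere. Replacing a star by $\sigma$ gives a subface, with restriction map $\pi_\sigma$ on that axis. Sets $S_\phi\subseteq W_\phi$ are *consistent* if they agree under pushforward to subfaces.

We claim that, for $2\le i<j$ and $3t\le T^2$, consistent sets of size at most $t$ on the faces of dimension at most $i$ extend to dimension $i+1$ with size at most $2t$.

Fix a face of dimension $i+1$ and three of its free axes. Write $A_\alpha,B_\beta,C_\gamma$ for the sets obtained by fixing one of these axes, and $S_{\alpha\beta\gamma}$ for the set obtained by fixing all three. Suppose some $C_\gamma$ is nonempty. Let $M$ be the largest size of a set $A_\alpha$, $B_\beta$ or $C_\gamma$.

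Applying (1) to a largest set shows that sets of the other two types have average size at least $(1-\eta)M$. Two more applications give $\mathbb E|S_{\alpha\beta\gamma}|\ge(1-3\eta)M$.

Call $w\in S_{\alpha\beta\gamma}$ *clean* if it has a unique preimage in each of $A_\alpha,B_\beta,C_\gamma$. At most $3(M-|S_{\alpha\beta\gamma}|)$ elements are not clean, so on average at least $(1-12\eta)M$ are clean. Any two of the three preimages of a clean element agree on their common subface. Indeed, $w$ lifts to the set on that subface, and from there to both larger sets.

Hence there are $\alpha$ and $a\in A_\alpha$ whose restriction is clean for a $1-12\eta$ fraction of pairs $(\beta,\gamma)$. For such a pair there are unique $b_\beta\in B_\beta$ and $c_\gamma\in C_\gamma$ agreeing with $a$, and these agree with each other.

Choose $u+2$ random seeds $\beta_l$. By (1), each kills a given nonzero vector with probability at most $\eta$, so their joint map is injective on $U$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, for at least three quarters of the seeds $\gamma$ the element $c_\gamma$ agrees with every $b_{\beta_l}$. Fix seeds with both properties and apply a left inverse of their joint map to $(b_{\beta_l})_l$. The resulting tensor $g$ restricts to $c_\gamma$ for all these $\gamma$.

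On every proper subface, take the symmetric difference with the restriction of $g$. This preserves consistency and lowers $\mathbb E|C_\gamma|$ by at least $1/2$. After at most $2t$ repetitions every $C_\gamma$ is empty, and no set has exceeded size $3t$. Applying (1) along the third axis shows that all the other sets are then empty too. The symmetric difference of the singletons $\{g\}$ is the required set on our face.

**Step 3: from moments to sets.** Let $\theta$ be a linear functional on the Boolean polynomials of degree at most $\ell$ on a binary space $W$. For a linear map $A$ with at most $\ell$ output bits, put
$$\theta[A]=\{w:\theta(\mathbf 1[Ax=w])=1\}.$$
Then $\theta[gA]=g_*\theta[A]$ for linear $g$. We claim that if $\mathbb E|\theta[A]|\le T$ for uniform $A:W\to\mathbb F_2^\ell$, then $\theta$ is a sum of at most $2T$ point evaluations.

Suppose $\theta\ne0$ and $\mathbb E|\theta[A]|\le3T$. Let $e$ be the least degree in which $\theta$ is nonzero. On products of $e$ linear forms, $\theta$ is a nonzero alternating multilinear form. The radical of such a form has codimension at least $e$. Contracting one argument at a time gives
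$$\Pr[\theta[A]\ne\emptyset]\ge\prod_{i\ge1}(1-2^{-i})>1/4.$$

Split $A$ into halves $A_1,A_2$, and call $A$ *good* if both projections are injective on $\theta[A]$. Markov's inequality and invariance under $\mathrm{GL}_\ell(\mathbb F_2)$ bound the probability of failure by $3/T+2T^42^{-\ell/2}\le5/T$. Hence some $A_1$ has an element $w\in\theta[A_1]$ and is good with at least three quarters of all $A_2$.

Define $x^*\in W$ by $v(x^*)=\theta(\mathbf 1[A_1x=w]\,v(x))$ for all linear forms $v$. For good $A$, the unique element of $\theta[A]$ above $w$ is $(w,A_2x^*)$, and so $A_2x^*\in\theta[A_2]$.

Adding evaluation at $x^*$ to $\theta$ therefore lowers $\mathbb E|\theta[A_2]|$ by at least $1/2$, and raises $\mathbb E|\theta[A]|$ by at most $1$. Starting from $\mathbb E|\theta[A]|\le T$, we reach $\theta=0$ within $2T$ steps.

**Step 4: the code.** Consider families of such functionals $\theta_\phi$ on the faces of dimension at most two, subject to two kinds of linear constraints.

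- The functionals are compatible with the restriction maps.
- Suppose the seeds of a zero-dimensional face expose, on every axis, the indices of the three variables of a clause. Three coordinates of $W_\phi$ then represent these variables. With $v$ the cubic indicator that they violate the clause, require $\theta_\phi(vg)=0$ whenever $\deg g\le\ell-3$.

There are at most $2^{7j^2}$ two-dimensional faces, and their spaces have dimension $2^{O(j\log j)}$. The system has size $2^{O(j^3\log j)}=(n')^{o(1)}$.

A random *coordinate* of a solution is $\theta_\phi(\mathbf 1[Ax=w])$, for a uniform two-dimensional face $\phi$ and uniform $A,w$. A satisfying assignment gives a solution whose random coordinate is nonzero with probability $2^{-\ell}$.

Conversely, suppose this probability is less than $n^22^{-\ell}$ for a nonzero solution. Then $\mathbb E|\theta_\phi[A]|\le T$ on every two-dimensional face, and Step 3 gives sets $S_\phi$ of size at most $2T$.

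By repeated halving, any nonempty set $S$ has a point that is isolated in $S$ by a product of at most $\log|S|$ affine functions. The constraints therefore make the sets $S_\phi$ consistent, and exclude violating points on the faces that expose a clause. Step 2 glues them to a nonempty set $S\subseteq U^{\otimes j}$ of size at most $2^jT$.

The elements of $S$ violating a given clause have empty pushforward to every face that exposes it. Applying (1) on successive axes shows that there are no such elements. So the formula is satisfiable.

Finally, choose $n'$ new coordinates, each a random binary combination of $\lceil2^\ell/n^2\rceil$ independent random coordinates. For a satisfying assignment, a new coordinate is nonzero with probability $\Theta(n^{-2})$. For an unsatisfiable formula and any nonzero solution, the probability is at least $(1-e^{-1})/2>0.31$. Chernoff bounds and a union bound over all solutions finish the proof. ∎

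From now on we assume that this construction has succeeded.

### A.2 A three-point test

Let $\mathbb F$ be the field of order $Q=B^3$, and let $D$ be the least power of two exceeding $3d$. A *form* is a homogeneous polynomial of degree $D$.

**Lemma 2.** For some $m=\Theta(d2^d)$ one can sample, in quasi-polynomial time, triples $e_1,e_2,e_3\in\mathbb F^m$ for which the test $f(e_1)+f(e_2)+f(e_3)=0$ behaves as follows. If the formula is satisfiable, some nonzero form over $\mathbb F$ fails with probability at most $1/n$. Otherwise every nonzero form over $\mathbb F$ fails with probability at least $1/(4m)$.

*Proof.* Index the code by $[2^d]^d$ and let $H$ be a square parity-check matrix. Take variables $v=(y,y',z)$, each of the three consisting of $d$ blocks of length $2^d$. Write $y^i=\prod_l y_{l,i_l}$. For $x\in\mathbb F^{n'}$ define
$$g_0=\sum_i x_iy^i,\qquad g_1=g_0\cdot\sum_{i',i}H_{i'i}\,z^{i'}(y')^i.$$

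In round $l=1,\dots,d$, replace the current polynomial by the sum of its $2^d$ specializations in which $y_l=y'_l$ is a unit vector. Record every partial sum as a further polynomial $g_a$. The last one vanishes exactly when $Hx=0$. Encode the whole list as the form
$$f(\sigma,y_0,v)=\sum_a\sigma_a\,y_0^{D-1}g_a(v/y_0),$$
and let $m$ be its number of variables.

For an arbitrary form $f$, define $g_a$ by setting $y_0=1$ and letting $\sigma$ be the $a$-th unit vector. Consider these identities:

- $f$ is linear in $\sigma$, expressed as $f(\lambda\sigma+\sigma',\cdot)=\lambda f(\sigma,\cdot)+f(\sigma',\cdot)$;
- $g_0$ is linear in each block of $y$, and $g_0(y,y',z)=g_0(y,0,0)$;
- each later $g_a$ satisfies its defining equation;
- the last polynomial is zero.

There are at most $m$ identities. Each has degree $O(D)$ and involves at most three values of $f$. If all hold, then $f$ encodes a vector $x$ with $Hx=0$.

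With probability $1/2$, test a random identity at uniform arguments. Otherwise test $x_i=0$ for uniform $i$, which is one value of $g_0$. Coefficients can be absorbed into the points, because every element of $\mathbb F$ is a $D$-th power. Unused points are zero.

The light codeword gives completeness. For soundness, a false identity fails on at least half of its arguments, by Schwartz–Zippel. If no identity is false and $f\neq0$, then $x\ne0$. Its relative weight is at least $1/4$, since extending the field preserves minimum distance. ∎

### A.3 Parameters and uniformity

For the $\varepsilon$ of Theorem 1, put
$$c=\lceil6/\varepsilon\rceil,\qquad s=c\lceil(\log n)^{0.9}\rceil,\qquad \rho=\lceil B^{4/s}\rceil.$$
Then $B^4\le\rho^s\le B^5$, while $m$, $2^s$ and $(s\rho)^{15D}$ are all $B^{o(1)}$.

Let $b\le B^2$ be an even integer, to be chosen in A.6 with $b=\Delta B^{o(1)}$. Let $\mathbb K\supset\mathbb F$ be the field of order $q=Q^b$.

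Call a quantity *negligible* if its absolute value is at most $2^{L_0-b/L_0}$, for some $L_0=B^{o(1)}$ depending only on $n$ and $\varepsilon$. Negligibility survives multiplication by $2^{B^{o(1)}}$ and taking roots of order $B^{o(1)}$. In proving that a bounded quantity is negligible, we may assume that $b$ exceeds any given threshold of size $B^{o(1)}$.

For a real function on a binary vector space, put $\partial_h\varphi(x)=\varphi(x)\varphi(x+h)$, iterated when $h$ is a tuple. The Gowers norm is defined by $\|\varphi\|_{U^r}^{2^r}=\mathbb E\,\partial_{h_1,\dots,h_r}\varphi(x)$. It is unchanged by composition with an affine surjection, and the defining average cannot decrease when the $h_i$ are restricted to subspaces.

We use two standard consequences of Cauchy–Schwarz. If $x_1,\dots,x_r$ are independent and $\beta_i\in[-1,1]$ does not depend on $x_i$, then
$$\Big|\mathbb E\,\Phi(x)\prod_i\beta_i(x)\Big|^{2^r}\le\mathbb E\prod_{\nu\in\{0,1\}^r}\Phi(x_1^{\nu_1},\dots,x_r^{\nu_r}),\tag{2}$$
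where $x_i^0,x_i^1$ are independent copies of $x_i$. Also,
$$\Big|\mathbb E\prod_{\nu\in\{0,1\}^r}\varphi_\nu(x+\nu\cdot h)\Big|\le\prod_\nu\|\varphi_\nu\|_{U^r}.\tag{3}$$

**Lemma 3.** If $r\ge2$ and $\varphi:\mathbb K^r\to[-1,1]$ is invariant under multiplication by nonzero scalars, then $\|\varphi-\mathbb E\varphi\|_{U^s}$ is negligible.

*Proof.* After centering and halving, assume $\mathbb E\varphi=0$. Define the dual function $\mathcal D\varphi(x)=\mathbb E_h\prod_{\nu\ne0}\varphi(x+\nu\cdot h)$.

Any product of duals of $[-1,1]$-valued functions has inner product at most $\|\chi\|_{U^s}$, in absolute value, with any $\chi$. To see this, add one common uniform tuple to the averaging variables of all the factors and apply (3).

Write points as $(x,y)\in\mathbb K^{r-1}\times\mathbb K$. Put
$$F=\mathcal D\varphi,\qquad \mu=\mathbb E_xF(x,1),\qquad \widetilde H=(F-\mu)/2,\qquad H(x)=\widetilde H(x,1).$$
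Scale invariance gives $\widetilde H(x,y)=H(x/y)$ for $y\ne0$. Translating $H$ by $w$ corresponds to the linear automorphism $(x,y)\mapsto(x+yw,y)$, which takes dual functions to dual functions.

Consequently, the Fourier coefficient of any product of translates of $H$ at a nontrivial character $\chi$ is at most $2\|\widetilde\chi\|_{U^s}$ in absolute value, where $\widetilde\chi(x,y)=\mathbf 1[y\ne0]\chi(x/y)$. Averaging over $x$ gives
$$\|\widetilde\chi\|_{U^s}^{2^s}\le\Pr\Big[\text{all }y+\nu\cdot h\ne0\ \text{ and }\ \sum_\nu\frac1{y+\nu\cdot h}=0\Big]\le\frac{2^{s+1}}q.$$
Here the offsets $\nu\cdot h$ are distinct except with probability $2^s/q$, and in that case the sum is a nonzero rational function of $y$ with fewer than $2^s$ zeros.

All these Fourier coefficients are thus bounded by one negligible $\eta$. Parseval's identity, applied to the $e$-fold derivatives of $H$, gives
$$\|H\|_{U^{e+2}}^{2^{e+2}}\le\|H\|_{U^{e+1}}^{2^{e+1}}+\eta^2.$$
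Since $\mathbb EH=0$, we get $\|H\|_{U^s}^{2^s}\le s\eta^2$. Fixing the last coordinates and using (3) gives $\|\widetilde H\|_{U^s}^{2^s}\le s\eta^2+2^s/q$. Finally,
$$\|\varphi\|_{U^s}^{2^s}=2\langle\varphi,\widetilde H\rangle\le2\|\widetilde H\|_2,\qquad 2\|\widetilde H\|_2^2=\langle\widetilde H,F\rangle-\mu\,\mathbb E\widetilde H\le\|\widetilde H\|_{U^s}+1/q.\qquad∎$$

### A.4 The hypergraph and its completeness

For a $(c+4)$-dimensional subspace $C\le\mathbb K^m$, let $\mathcal P_C$ be the space of forms on $C$ over $\mathbb K$, and let $Z_C=\operatorname{Hom}_{\mathbb F}(\mathcal P_C,\mathbb F)$. Define
$$\Omega=\{(C,z):z\in Z_C\}.$$
Then $\log|\Omega|\le\big(m(c+4)+(D+1)^{c+4}\big)\log q=\Delta B^{o(1)}\le\Delta L$.

Fix a nontrivial character $\psi:\mathbb F\to\{\pm1\}$. The characters of $Z_C$ are $z\mapsto\psi(z(\theta))$ for $\theta\in\mathcal P_C$.

Write $\mathbb F[X]_{<r}$ for the polynomials of degree less than $r$. Expand rational functions in powers of $X^{-1}$. Then $\deg$ is the largest exponent, $\lfloor\cdot\rfloor$ is the polynomial part, $\{\cdot\}$ is the remaining part, and $\operatorname{res}$ is the coefficient of $X^{-1}$.

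**Shared data.** Independently choose:

- uniformly random distinct $x_1,\dots,x_b\in\mathbb F$;
- $b$ independent triples $(e_{i1},e_{i2},e_{i3})$ from Lemma 2;
- a uniform monic $P^0\in\mathbb F[X]$ of degree $b$.

Put $G=\prod_i(X-x_i)$. For $a\le3$, let $p_a^0\in\mathbb F[X]_{<b}^m$ satisfy $p_a^0(x_i)=e_{ia}$.

**Parameters.** Put $T=4Db$. A *parameter* is a triple $(P,M,\Lambda)$ of the following kind.

- $P\in P^0+\mathbb F[X]_{<b/2}$.
- $M=(p_1,\dots,p_{c+4})$, with $p_a\in p_a^0+G\,\mathbb F[X]_{<b}^m$ for $a\le3$, with $p_4\in\mathbb F[X]_{<b}^m$, and with $p_a\in\mathbb F[X]_{<3b}^m$ for $a\ge5$.
- $\Lambda$ consists of scalars $\gamma_1,\dots,\gamma_b\in\mathbb F$ and a polynomial $\Lambda_\alpha\in\mathbb F[X]_{<T}$ for each monomial $y^\alpha$ of degree $D$ in $c+4$ variables.

For each irreducible $P$, let $\xi\in\mathbb K$ be its first root in a fixed order. A parameter is *valid* if $P$ is irreducible and $M(\xi)$ has rank $c+4$.

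A valid parameter has a *position* $(C,z)\in\Omega$. Here $C$ is the column span of $M(\xi)$. For $\theta\in\mathcal P_C$, write $\theta(M(\xi)y)=\sum_\alpha\theta_\alpha(\xi)y^\alpha$ with $\theta_\alpha\in\mathbb F[X]_{<b}$. Let $\theta_+$ be the sum of the three $\theta_\alpha$ belonging to $y_1^D,y_2^D,y_3^D$, and set
$$z(\theta)=\sum_\alpha\operatorname{res}\frac{\Lambda_\alpha\theta_\alpha}{P}+\sum_{i=1}^b\gamma_i\frac{\theta_+(x_i)}{P(x_i)}.\tag{4}$$
The residue pairing modulo $P$ is nondegenerate, so $\Lambda\mapsto z$ is a linear surjection. The map $M\mapsto M(\xi)$ is an affine surjection. A uniform parameter, conditioned on validity, therefore has a uniform position.

**Hyperedges.** The pairs $(P,M)$ form an affine space with base point $(P^0,M^0)$, where $M^0=(p_1^0,p_2^0,p_3^0,0,\dots,0)$. Choose independent uniform directions $g_{l,a}$ of this space, for $l\le s$ and $a\le\rho$.

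Split each $t\in[\rho]^s$ into $c$ equal blocks $t^{(1)},\dots,t^{(c)}$. For each block $i$ and each possible value $v$ of it, choose an independent uniform $\Lambda_{i,v}$. The $t$-th parameter is
$$(P_t,M_t)=(P^0,M^0)+\sum_{l=1}^sg_{l,t_l},\qquad \Lambda_t=\sum_{i=1}^c\Lambda_{i,t^{(i)}}.$$

Take the first $\Delta+1$ indices $t$ for which $P_t$ is irreducible. The hyperedge $E$ consists of the positions of the valid parameters among them. If there are fewer than $\Delta+1$ such indices, put $E=\Omega$, represented by a special symbol. All of this can be sampled in expected quasi-polynomial time.

**Proof of Theorem 1, part 1.** Let $f$ be the form from Lemma 2, and let $S=\{(C,z):z(f|_C)=0\}$. Its density is at most $1/Q+D/q\le1/B$.

With probability at least $1-b/n\ge1/2$, the form $f$ passes all $b$ tests. Each $P_t$ is irreducible with probability at least $1/(2b)$. So, with probability at least $1/(4b)$ and independently of the tests, at least $\rho^s/(4b)\ge\Delta+1$ of them are irreducible. Condition on both events.

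Write $f(My)=\sum_\alpha A_\alpha y^\alpha$ and $A_+=\sum_{a\le3}f(p_a)$. These polynomials have degree less than $3Db$, and $A_+(x_i)=0$. As the characteristic is two, (4) becomes
$$z(f|_C)=\sum_\alpha\operatorname{res}\frac{\Lambda_\alpha A_\alpha}{P}+\sum_i\gamma_i\lfloor A_+/P\rfloor(x_i).$$
In the expansion $1/P=\sum_{r\ge0}(P-P^0)^r/(P^0)^{r+1}$, only terms with $r\le14D$ contribute. The right side is thus linear in $\Lambda$, with coefficients of degree at most $15D$ in the coordinates of $(P,M)$.

As a function of $t$, it lies in the span of products of a function of one block and a function of at most $15D$ coordinates. This span has dimension at most
$$c\rho^{s/c}(s\rho)^{15D}\le B^{5/c+o(1)}.$$
For fixed $(P_t,M_t)_t$, the function depends linearly on the $\Lambda_{i,v}$. It therefore vanishes identically with probability at least $Q^{-B^{5/c+o(1)}}$. Hence
$$\Pr[E\subseteq S]\ge\frac1{8b}\,Q^{-B^{5/c+o(1)}}\ge2^{-L}.\qquad∎$$

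### A.5 Soundness against characters

Assume now that the formula is unsatisfiable. Fix an index $t_0$. Below, $(P,M,\Lambda)$ is its parameter, $\mathbf v$ is the indicator of validity, and $(C,z)$ is its position. Expressions containing $\mathbf v$ are zero on invalid parameters.

A *weight* is a convex combination of products $\prod_{t\ne t_0}\varphi_t$, where $\varphi_t\in[-1,1]$ depends only on the shared data and the $t$-th parameter. Weights are closed under multiplication, and under adding a fixed value to every $\Lambda_t$.

Each $t\ne t_0$ omits one of the $s$ directions that make up $(P,M)$. Let $\mathcal K$ be a subspace of directions, add independent uniform elements of $\mathcal K$ to these $s$ directions, and apply (2). For every weight $\Pi$ and every function $\Phi$ of the shared data and the $t_0$-th parameter, this gives
$$|\mathbb E\,\Phi\Pi|^{2^s}\le\mathbb E\prod_{\nu\in\{0,1\}^s}\Phi\big((P,M)+\nu\cdot h,\Lambda\big),\qquad h\text{ uniform in }\mathcal K^s.\tag{5}$$

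We use the following form of [11, Theorem 1.1]. Assign a polynomial of degree at most $D$ to every three-dimensional affine subspace of $\mathbb K^r$, where $r\ge3$ and $q$ is large. Suppose that two independent subspaces through a uniform point agree there with probability $\kappa\ge c_1D^4/\sqrt q$. Then one polynomial of degree at most $D$ matches the assignment on a $c_2\kappa$ fraction of the subspaces. The constants $c_1,c_2>0$ are absolute.

**Lemma 4.** Fix $A\in\mathbb F[X]_{<b}^{4\times c}$ and put $U=(p_5,\dots,p_{c+4})+(p_1,\dots,p_4)A$. Let $a\in[-1,1]$ and $\Theta\in\mathcal P_C$ be functions of $(P,U,C)$, with $a=0$ whenever $\Theta=0$. Then $\mathbb E[\mathbf v\,a\,\psi(z(\Theta))\,\Pi]$ is negligible for every weight $\Pi$.

*Proof.* The matrix $U$ is uniform with entries of degree less than $3b$. It is independent of the shared data, of $P$, and of $p_1,\dots,p_4$. Put
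$$l=\Big\lfloor\frac b{10D^3}\Big\rfloor,\qquad \zeta=DQ^{-l}+\Big(1-\frac1{8m}\Big)^b,\qquad \delta=\max\{\zeta^{1/2^{s+1}},q^{-1/4}\}.$$
Both $\zeta$ and $\delta$ are negligible.

**Step 1: a list of global forms.** Fix $P$ and $U$ admitting a valid parameter. Let $C_0$ be the span of $p_1(\xi),\dots,p_4(\xi)$. It determines $C$, so $\tau(C_0)=\Theta|_{C_0}$ is a partial table on four-dimensional subspaces.

Given validity and $C$, the vector $p_4(\xi)$ is uniform in $C$ outside the span of $U(\xi)$. The event that $\Theta\ne0$ but $\tau(C_0)=0$ thus has probability at most $2D/q$, and we discard it.

Let $\mathcal L(P,U)$ consist of the nonzero forms on $\mathbb K^m$ that match $\tau$ on at least a $\delta$ fraction of all four-dimensional subspaces. Distinct forms agree on at most a $D/q$ fraction, so inclusion–exclusion gives $|\mathcal L(P,U)|\le2/\delta$. Call a subspace with $\tau(C_0)\ne0$ *explained* if some member of the list matches there, and *unexplained* otherwise.

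Let $\kappa$ be the probability that two independent subspaces through a uniform nonzero vector are both unexplained and agree at that vector. We claim that $\kappa$ is negligible.

Intersect with the hyperplane on which the first coordinate is $1$. This turns subspaces into affine three-spaces and forms into polynomials, and changes probabilities by $O(1/q)$. Keep the unexplained entries of the table, and fill all other entries independently at random.

There are at least $q^{m-4}$ entries and at most $q^{m^D}$ global polynomials. By Chernoff and union bounds, there is a filling in which every global polynomial matches the filled entries on at most a $\delta$ fraction of all subspaces. By the definition of the list, it also matches the unexplained entries on an $O(\delta)$ fraction. The cited theorem gives $\kappa=O(\delta+D^4/\sqrt q)$.

**Step 2: the unexplained contribution.** Apply (5), letting $\mathcal K$ vary $p_1,p_2,p_3$ while keeping $P,p_4,U$ fixed. The last $c$ columns can compensate because they allow degrees less than $3b$.

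Put $x=p_4(\xi)$. Averaging over the $\Lambda_\alpha$ belonging to $y_4^D$ bounds the right side of (5) by
$$\Pr\Big[\text{all }C_{0,\nu}\text{ are unexplained and }\sum_\nu\tau(C_{0,\nu})(x)=0\Big]=\mathbb E_{P,U,x,\chi}\|\varphi_{x,\chi}\|_{U^s}^{2^s}.$$
Here $\chi$ is a uniform additive character of $\mathbb K$. The function $\varphi_{x,\chi}(v_1,v_2,v_3)$ equals $\chi(\tau(C_0)(x))$ if $x,v_1,v_2,v_3$ span an unexplained $C_0$, and equals zero otherwise.

This function is scale invariant, and $\mathbb E_{x,\chi}|\mathbb E\varphi_{x,\chi}|^2\le\kappa$. Lemma 3 shows that the contribution is negligible.

**Step 3: the explained contribution.** Apply (5), letting $\mathcal K$ vary only $P$. The resulting moduli $P_\nu$ are distinct except with probability $2^sQ^{-b/2}$. Condition on $U$ and on distinct irreducible $P_\nu$.

Take a union bound over the forms $f_\nu\in\mathcal L(P_\nu,U)$ that explain the $2^s$ subspaces. Write each coefficient of $f_\nu$ as a polynomial of degree less than $b$ in the chosen root of $P_\nu$. This gives a form $\widetilde f_\nu$ over $\mathbb F[X]$. Put
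$$R=\sum_\nu\widetilde f_\nu/P_\nu.$$
The form $R$ is fixed independently of the $x_i$, the triples, and $p_1,\dots,p_4$. By (4), the average over $\Lambda$ vanishes unless
$$\deg\{R(p_a)\}<-T\quad(a\le4),\qquad\quad\sum_{a\le3}\{R(p_a)\}(x_i)=0\quad(i\le b).\tag{6}$$
It suffices to show that (6) has probability at most $\zeta$, since $(2/\delta)^{2^s}\zeta\le2^{2^s}\zeta^{1/2}$ is negligible.

We may assume that the condition on $p_4$ holds on a set of density greater than $DQ^{-l}$. Let $v\in\mathbb F^m$. By averaging, this set contains $p+w_0v,\dots,p+w_Dv$ for some $p$ and distinct $w_j\in\mathbb F[X]_{<l}$. Interpolating the leading coefficient gives
$$R(v)=\sum_j\frac{R(p+w_jv)}{\prod_{i\ne j}(w_j-w_i)}.$$
Replacing the numerators by their polynomial parts gives a rational function $r(v)$ with $\deg(R(v)-r(v))<-T$. Its denominator has degree at most $D^2l\le b/(10D)$.

Take $D+2$ points on an affine line in $\mathbb F^m$. The divided difference of $R$ at these points is zero. That of $r$ has degree less than $-T$ and a denominator of degree less than $b$, so it is zero too. Thus $r$ is a polynomial of degree at most $D$ in each variable. Its coefficients are $\mathbb F$-linear combinations of its values, so every coefficient of $R-r$ has degree less than $-T$.

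Let $\mu$ be the least common denominator of the coefficients of $r$. By Schwartz–Zippel modulo each prime, every maximal prime-power factor of $\mu$ divides the denominator of $r(v)$ for at least a $1-mD/Q\ge1/2$ fraction of $v$. Hence $\deg\mu\le b/(5D)<b$. In particular $r$ is a form, since its other coefficients have degree less than $-T$ and must vanish.

Suppose (6) holds, and let $a\le3$. Since $\deg p_a<2b$, the function
$$r(p_a)-\lfloor R(p_a)\rfloor=\{R(p_a)\}-(R-r)(p_a)$$
has degree less than $-2Db$. Its product with $\mu$ is a polynomial of negative degree, so it is zero. Therefore $\{R(p_a)\}=R'(p_a)$, where $R'=R-r$.

The form $R'$ is nonzero, because $R$ has a pole at the irreducible polynomial $P_0$ of degree $b$, and $r$ does not. A nonzero coefficient of $R'$ has numerator of degree at most $(2^s+1)b$. So, outside a set of at most $(2^s+2)b$ values $x\in\mathbb F$, substituting $X=x$ in $R'$ gives a well-defined nonzero form over $\mathbb F$.

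Given the earlier points and triples, $x_i$ avoids this set with probability at least $1/2$. In that case (6) requires a nonzero form to pass the independent $i$-th test. By Lemma 2, the probability of (6) is at most $(1-1/(8m))^b\le\zeta$. ∎

### A.6 Soundness against arbitrary sets

**Lemma 5.** If $\varphi:\Omega\to[-1,1]$ has mean zero and $\Pi$ is a weight, then $\mathbb E[\mathbf v\,\varphi(C,z)\,\Pi]$ is negligible.

*Proof.* Suppose first that $\varphi$ depends only on $C$. Extended by zero to matrices of smaller rank, it is a scale-invariant function of $M(\xi)$ with mean zero. Apply (5) with $\mathcal K$ varying $M$, and then Lemma 3.

After subtracting this part and halving, we may assume that $\varphi$ has mean zero on every $Z_C$.

**Step 1: a dual function.** Let $\Pi^H$ be the weight obtained by adding $H$ to every $\Lambda_t$. This shift preserves the distribution of the parameters. The function $\Pi^\circ=(\Pi-\mathbb E_H\Pi^H)/2$, with $H$ uniform, is again a weight. Define $F:\Omega\to[-1,1]$ by
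$$\langle\varphi',F\rangle=\mathbb E[\mathbf v\,\varphi'(C,z)\,\Pi^\circ]\qquad\text{for all }\varphi'.$$
Each restriction $F_C$ to $Z_C$ has mean zero, and the expectation in the lemma equals $2\langle\varphi,F\rangle$. It suffices to show that $\|F\|_2$ is negligible.

Every $t\ne t_0$ omits one of the $c$ summands of $\Lambda$. Taking $\varphi'=F$ and applying (2) to these summands gives
$$\|F\|_2^2\le\big(\mathbb E_C\|F_C\|_{U^c}^{2^c}\big)^{1/2^c}.\tag{7}$$

For $r<c$, choose a uniform $C$, uniform $u_1,\dots,u_r\in C$, and uniform $\mathbb F$-linear maps $\lambda_1,\dots,\lambda_r:\mathbb K\to\mathbb F$. Define $h_i\in Z_C$ by $h_i(\theta)=\lambda_i(\theta(u_i))$, and put
$$\alpha_r=\mathbb E\,|\mathbb E_z\partial_hF_C(z)|^2,\qquad \beta_r=\mathbb E\sum_{\theta\in\mathcal P_C}\widehat{\partial_hF_C}(\theta)^4.$$
We have $\alpha_0=0$. Restricting directions to subspaces shows that $\mathbb E_C\|F_C\|_{U^c}^{2^c}\le\alpha_{c-1}$.

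For $g=\partial_hF_C$, averaging $|\mathbb E\,\partial_{h_{r+1}}g|^2$ over $\lambda_{r+1}$ gives the sum of $\widehat g(\theta)^2\widehat g(\theta')^2$ over pairs with $\theta(u_{r+1})=\theta'(u_{r+1})$. By Schwartz–Zippel and Parseval,
$$\alpha_{r+1}\le\beta_r+D/q.$$
As $c$ is constant, it remains to show that $\beta_r$ is negligible whenever $\alpha_r$ is.

**Step 2: realizing the directions.** Let $\theta=\theta(C,u,\lambda)$ maximize $|\widehat{\partial_hF_C}(\theta)|$, and let $a(C,u,\lambda)$ be the corresponding Fourier coefficient. Then
$$\beta_r\le\mathbb E\,a^2=\mathbb E\big[a\,\psi(z(\theta))\,\partial_hF_C(z)\big].\tag{8}$$

Independently of the hyperedge, choose uniform $A\in\mathbb F[X]_{<b}^{4\times c}$, $v_i\in\mathbb F[X]_{<b}^c$ and $\eta_i\in\mathbb F[X]_{<b}$. Put $y_i=(Av_i,v_i)$. Let $H_i$ have $\alpha$-th component $\eta_iy_i^\alpha$ and zero scalar components. Its degrees are less than $T$.

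By (4), adding $H_i$ to $\Lambda$ adds to $z$ a functional $h_i$ of the above kind, with
$$u_i=U(\xi)v_i(\xi),\qquad \lambda_i(w(\xi))=\operatorname{res}(\eta_iw/P),$$
where $U$ is as in Lemma 4. Given all the hyperedge data with $\mathbf v=1$, the pair $(u,\lambda)$ has the required distribution up to total variation $O(1/q)$. Indeed, the $v_i(\xi)$ are linearly independent except with that probability, and then the $A(\xi)v_i(\xi)$ are independent and uniform.

Use the definition of $F$ for the factor $F_C(z+\sum_ih_i)$ in (8), together with invariance under the shift $\sum_iH_i$. Up to $O(1/q)$, the right side of (8) equals
$$\mathbb E\Big[\mathbf v\,a\,\psi(z(\theta))\,(\Pi^\circ)^{\sum_iH_i}\prod_{\nu\ne(1,\dots,1)}F_C(z+\nu\cdot h)\Big].$$
Each factor of the last product omits some $\eta_i$. Apply (2) to $\eta_1,\dots,\eta_r$. Up to $O(1/q)$, we obtain
$$\beta_r^{2^r}\le\mathbb E\Big[\mathbf v\,\psi(z(\Theta))\prod_\nu a(C,u,\lambda^\nu)\prod_\nu(\Pi^\circ)^{\sum_iH_i^{\nu_i}}\Big],\qquad \Theta=\sum_\nu\theta(C,u,\lambda^\nu).\tag{9}$$

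**Step 3: lowering the degree.** Fix $A$, the $v_i$ and both copies of each $\eta_i$. The last product in (9) is then a weight, while $\Theta$ and the first product are functions of $(P,U,C)$. By Lemma 4, the terms with $\Theta\ne0$ contribute negligibly.

For $r=0$, the terms with $\Theta=0$ vanish, because $\widehat{F_C}(0)=0$. For $r\ge1$, the equation $\Theta=0$ says that
$$\theta(C,u,\lambda^0)=\sum_{\nu\ne0}\theta(C,u,\lambda^\nu)=\sum_{i=1}^r\theta_i,$$
where the terms are grouped so that $\theta_i$ does not depend on $\lambda_i^0$. Up to $O(1/q)$, these terms contribute at most $\mathbb E\big|\widehat{\partial_{h^0}F_C}(\sum_i\theta_i)\big|$. The square of this is at most
$$\mathbb E\;\mathbb E_{z,z'\in Z_C}\Big[\partial_{h^0}\partial_{z'}F_C(z)\prod_i\psi(z'(\theta_i))\Big]\le\alpha_r^{1/2^r}.$$
The last inequality is (2) applied to the $\lambda_i^0$, with $\Phi=\partial_{z'}F_C(z+\sum_ih_i^0)$. Thus $\beta_r$ is negligible. Induction on $r$ and (7) finish the proof. ∎

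**Proof of Theorem 1, part 2.** Let $S\subseteq\Omega$ have density $\mu\le1/2$. For a set $\mathcal T$ of $\Delta+1$ indices, let $\mathcal A_{\mathcal T}$ be the event that these are the first $\Delta+1$ indices with irreducible modulus. Its indicator is a product of functions of the individual $P_t$.

On this event, $\mathbf 1[E\subseteq S]$ is the product over $t\in\mathcal T$ of
$$\mu+\mathbf v_t\big(\mathbf 1_S(C_t,z_t)-\mu\big)+(1-\mu)(1-\mathbf v_t).$$
Replace these factors by $\mu$, one at a time. The middle term gives a negligible error by Lemma 5. The last term gives an error $O(1/q)$, since it requires $M_t(\xi)$ to have deficient rank.

Summing over at most $B^{5(\Delta+1)}$ disjoint events $\mathcal A_{\mathcal T}$ yields
$$\Pr[E\subseteq S]\le2^{-\Delta-1}+(\Delta+1)B^{5(\Delta+1)}\,2^{L_0-b/L_0},$$
where $1\le L_0=B^{o(1)}$ is independent of $\Delta$ and $b$. Choose $b=2\lceil\Delta L_0^2\log^2B\rceil$. Then $b=\Delta B^{o(1)}\le B^2$, and the right side is at most $2^{-\Delta}$. ∎

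### A.7 Bicliques and factorings

**Proof of Theorem 2.** Apply Theorem 1 with $\varepsilon/4$, for $\Delta=1,2,4,\dots,B$. Generate $N=2^B$ vertices on each side. Independently for each scale, give each vertex $v$ two sets:

- $E_\Delta(v)$, the union of $3L$ independent hyperedges;
- $W_\Delta(v)$, consisting of $B$ independent uniform elements of $\Omega_\Delta$.

Join vertices $u,v$ on opposite sides if $E_\Delta(u)\cap W_\Delta(v)$ and $E_\Delta(v)\cap W_\Delta(u)$ are empty at every scale.

*Completeness.* Let $S_\Delta$ be the sets from part 1 of Theorem 1. The vertices with $E_\Delta(v)\subseteq S_\Delta$ and $W_\Delta(v)\cap S_\Delta=\emptyset$ at all scales form a biclique. A vertex qualifies with probability at least $(2^{-3L^2}/4)^{1+\log B}\ge2^{-L^3}$. With probability $1-o(1)$, each side of this biclique has at least $N2^{-L^3-1}\ge N/2^{B^\varepsilon}$ vertices.

*Soundness.* Put $Y_\Delta=2^{\Delta L}$. For a set $S\subseteq\Omega_\Delta$ of density at most $1/2$, we have $\Pr[E_\Delta(v)\subseteq S]\le Y_\Delta^{-3}$. For a set of larger density, $\Pr[W_\Delta(v)\cap S=\emptyset]\le1/N$.

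A binomial variable $X$ satisfies $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EX$, and there are at most $2^{Y_\Delta}$ sets $S$. With probability $1-o(1)$, the following therefore hold for both sides, all scales and all $S$.

- If $S$ has density at most $1/2$, fewer than $\max\{6N/Y_\Delta^3,\,6Y_\Delta\}$ vertices have $E_\Delta(v)\subseteq S$.
- Otherwise, fewer than $6Y_\Delta$ vertices have $W_\Delta(v)\cap S=\emptyset$.

Consider a biclique with sides of sizes $a\ge a'$. If $a'<6Y_1$, it has at most $6\cdot2^LN$ edges. Otherwise take the largest scale with $6Y_\Delta\le a'$. It is not the last scale, because $Y_B\ge N$. Hence $a'<6Y_{2\Delta}=6Y_\Delta^2$.

Let $S$ be the union of $E_\Delta(v)$ over the larger side. The sets $W_\Delta(v)$ of the smaller side avoid $S$, so $S$ has density at most $1/2$. Since $a\ge6Y_\Delta$, we get $a<6N/Y_\Delta^3$, and thus $aa'<36N/Y_\Delta$. In both cases $aa'\le N2^{B^\varepsilon}$.

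For the last assertion, use the gap with $\varepsilon/2$. An approximation within $N/2^{(\log N)^\varepsilon}$ distinguishes the two cases, and so decides 3SAT in randomized time $2^{O(B)}$. ∎

**Proof of Theorem 3.** Take the graph of Theorem 2 with $\varepsilon/2$. Put $w_{ij}=+1$ on its edges, and choose the remaining weights independently and uniformly.

If the formula is satisfiable, the large biclique is a factoring with saving at least $N^2/2^{O(B^{\varepsilon/2})}$.

Suppose the formula is unsatisfiable. A rectangle $I\times J$ with $x$ non-edges is a factoring with probability at most $2^{|J|-x}$. There are at most $N^{i+j}$ rectangles with side lengths $i,j$. So, with probability $1-o(1)$, every factoring contains at most $3(|I|+|J|)B$ non-edges.

Consider a factoring with $|I|\le|J|$; the other case is symmetric from here on. If $|I|<12B$, its area is at most $12BN$. Otherwise, the $\lfloor|I|/(12B)\rfloor$ rows with the fewest non-edges contain at most $|J|/2$ non-edges in total. Deleting the affected columns leaves a biclique with at least $|I||J|/(48B)$ edges.

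Every factoring thus has saving at most $48BN2^{B^{\varepsilon/2}}$, and $k$ factorings save at most $k$ times as much. The gap between the two cases is $N/(k\,2^{O(B^{\varepsilon/2})})$, which exceeds the ratio in the theorem. An algorithm with that ratio would contradict Hypothesis H.

For the upper bound, choose any $k$ columns and, in each, the rows carrying its majority sign. These $k$ factorings are disjoint and save at least $k(N/2-1)\ge kN/4$. No solution saves more than $N^2$. ∎
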